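\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\begin{document}
\title{The Exact Trade-off Between Envy and Efficiency for Divisible Chores
with Budgets and Subjective Disutilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Envy and Efficiency for Divisible Chores with Budgets}
\institute{}
\maketitle

\begin{abstract}
We consider divisible chores with objective sizes and subjective additive
disutilities. Agents have time budgets, and a housekeeper receives only the work
that exceeds their combined budget. For divisible goods with budgets,
envy-freeness (EF) is known to be compatible with Pareto optimality (PO). We show
that for chores neither property is compatible with any fixed approximation of
the other, even with three agents and two chores. We then determine the whole
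trade-off: for $\alpha,\beta\ge1$, an allocation that is $\beta$-EF and
$\alpha$-PO exists in every instance, with any number of agents, if and only if
$1/\alpha+1/\beta\le1$. In our lower-bound instances, no work is left for the
housekeeper and all agents but one have the same budget. The lower bound extends
to complete allocations of indivisible chores that are approximately envy-free
up to any fixed number of chores.
\keywords{Fair Allocation \and Chores \and Budget Constraints \and Pareto Optimality.}
\end{abstract}

\section{Introduction}
Priya, Quinn and Rosa share a house. Over the summer, they need to spend 3 hours
clearing the drains and 60 hours gardening. Priya and Quinn can each spare 60
hours, but Rosa has only one. An hour on the drains is twice as bad as an hour
in the garden for Quinn, and thousands of times as bad for Priya. Rosa does not
mind gardening at all. The sensible plan is for Quinn to do the drains and for
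Priya to do the garden. However, Quinn can then point to an hour of his work
that Rosa has time for, and that is worse than what she does. Once Rosa spends
her hour on the drains, she envies anyone who does less of that job. In the only
envy-free plan, everyone spends an hour on the drains, and Priya and Quinn split
the garden. Each of the three now suffers more than five times as much as under
the sensible plan.

The same can happen in a team of full-time employees that hires one part-timer.
The newcomer adds almost no capacity, yet comparisons with her constrain how
everybody else may divide the work.

The notion of envy in these examples is due to Elkind, Igarashi and
Teh~\cite{EIT24}. They proved that divisible chores with objective sizes and
disutilities can always be allocated without envy under budget constraints, and
proposed subjective disutilities as a direction for further study. When agents
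disagree about the chores, it matters who does what, and one would like to
strengthen such a guarantee so that it also provides efficiency. This is
possible for goods~\cite{BCS26}. We determine how far it is possible for chores.

\subsection{Our Contributions}
Section~\ref{sec:prelim} describes the model. Sizes are objective, disutilities
are subjective and additive, and the housekeeper gets only the work that exceeds
the agents' total budget. An allocation is $\beta$-EF if envy is bounded by a
factor of $\beta$, and $\alpha$-PO if no other allocation reduces everyone's
disutility by a factor of $\alpha$. Our main result for this model is as follows.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\ge1$. Every instance with divisible chores, with any number of
agents, admits an allocation that is both $\beta$-\emph{EF} and
$\alpha$-\emph{PO} if and only if
\[
\frac1\alpha+\frac1\beta\le1 .
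\]
\end{theorem}
Thus, keeping envy within a factor of $1+\delta$ costs exactly a factor of
$1+1/\delta$ in efficiency in the worst case. A $2$-EF and $2$-PO allocation
always exists, and neither constant can be lowered without raising the other.

In Section~\ref{sec:lower}, we prove the lower bound. For each $n\ge3$, we rule
out all pairs with $1/\alpha+\beta^{-(n+3)/(n-1)}>1$, using $n-1$ agents with
identical budgets and one agent with a small budget. In particular, with three
agents and two chores, EF cannot be guaranteed together with $\alpha$-PO for any
$\alpha$, nor PO together with $\beta$-EF for any $\beta$.

In Section~\ref{sec:upper}, we prove the matching existence result. Part of the
work is divided without envy, and each agent then takes on extra work that she
finds comparatively light. A fixed-point argument determines the first part, so
the proof does not give a polynomial-time algorithm.

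Section~\ref{sec:special} shows that, if the budgets suffice for all the chores,
EF and PO are compatible for two agents and for identical budgets. Hence, both
the third agent and the exceptional budget are needed in our examples.
Section~\ref{sec:indivisible} transfers the lower bound to indivisible chores.

\subsection{Related Work}
Elkind et al.~\cite{EIT24} introduced budget-constrained chore division. Besides
their result for divisible chores, they obtained EFX, EF2 and, in special cases,
EF1 guarantees for indivisible chores. They did not study Pareto optimality.

For indivisible goods with budgets, Wu et al.~\cite{WLG21} showed that
maximizing Nash welfare gives $1/4$-EF1. Hu et al.~\cite{HMZ26} recently showed
that EF1 allocations can be computed in polynomial time while EFX is NP-hard,
and Lim and Teh~\cite{LT26} treated the computation of EF1 with subjective sizes.
For divisible goods, Barman et al.~\cite{BKSS23} established the existence of EF
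allocations, even with subjective sizes. The closest result to ours is by
Barman, Caragiannis and Shyam~\cite{BCS26}, who proved that in that setting EF
can always be combined with PO. Their proof turns an envy cycle into a Pareto
improvement: each agent takes the sub-bundle she envies, and the remainders are
discarded. Chores cannot be discarded, and our results show that the conclusion
fails for them.

Without budgets, EF and PO are compatible for divisible chores~\cite{BMSY17},
as are EF1 and PO for indivisible chores~\cite{Mahara25}. Identical budgets
correspond to the matching markets of Hylland and Zeckhauser~\cite{HZ79}; see
Garg et al.~\cite{GTV24} for the case of chores. Approximate EF and PO have been
studied in these markets~\cite{GTaoV25,TV24}. There, exact solutions exist, and
approximations serve to obtain efficient algorithms or to evaluate particular
mechanisms. Our lower bound concerns existence.

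We build on two earlier ideas. Algorithm~\ref{alg:eat} is the simultaneous
eating procedure of Bogomolnaia and Moulin~\cite{BM01}, run with staggered
starting times. The chain of agents in Section~\ref{sec:lower}, along which
compensation accumulates, is similar in spirit to lower-bound constructions for
envy-free scheduling with payments~\cite{CFFKO12}.

\section{Preliminaries}\label{sec:prelim}
We write $[z]=\{1,\dots,z\}$. An instance has a set $[n]$ of \emph{agents} and a
set $C$ of $m$ \emph{chores}. Agent $i$ has a \emph{budget} $B_i>0$. Chore $c$
has a \emph{size} $s(c)>0$ and, for each agent $i$, a \emph{disutility}
$d_i(c)\ge0$ and a \emph{density} $\rho_i(c)=d_i(c)/s(c)$. There is also a
\emph{housekeeper}, indexed by $n+1$, with arbitrary disutilities
$d_{n+1}(c)\ge0$. Chores are divisible except in Section~\ref{sec:indivisible}.

A \emph{bundle} is a vector $X=(x_c)_{c\in C}\in[0,1]^C$, with
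$s(X)=\sum_c x_cs(c)$ and $d_i(X)=\sum_c x_cd_i(c)$. Inequalities and minima of
bundles are taken coordinatewise. The bundle of all chores is $\mathbf1$, and
its size is $s(C)$. An \emph{allocation} is a list of bundles
$\mathcal X=(X_1,\dots,X_{n+1})$ that sum to $\mathbf1$ and satisfy
\begin{equation}\label{eq:alloc}
s(X_i)\le B_i\ \text{ for all } i\in[n],\qquad
s(X_{n+1})=\max\Big\{0,\ s(C)-\sum_{i\in[n]}B_i\Big\}.
\end{equation}
An instance is \emph{coverable} if $s(C)\le\sum_iB_i$. In that case the
housekeeper's bundle is always empty, and we omit it.

\begin{definition}[Approximate envy-freeness]\label{def:ef}
For $\beta\ge1$, an allocation $\mathcal X$ is \emph{$\beta$-EF} if
$d_i(S)\le\beta\,d_i(X_j)$ whenever $i\in[n+1]$, $j\in[n]$, and $S\le X_i$ is a
bundle with $s(S)\le B_j$.
\end{definition}

\begin{definition}[Approximate Pareto optimality]\label{def:po}
For $\alpha\ge1$, an allocation $\mathcal Y$ \emph{$\alpha$-dominates}
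$\mathcal X$ if $\alpha\,d_i(Y_i)\le d_i(X_i)$ for all $i\in[n+1]$, with at
least one strict inequality. It does so \emph{strongly} if the inequality is
strict for all $i\in[n]$. An allocation is \emph{$\alpha$-PO} if no allocation
$\alpha$-dominates it.
\end{definition}
We abbreviate $1$-EF and $1$-PO to EF and PO. For objective disutilities, the EF
condition is that of \cite[Definition~4]{EIT24}.

The requirement of Definition~\ref{def:ef} for a given pair $i,j$ is preserved
under limits. Indeed, if $\mathcal X^\nu\to\mathcal X$ and $S\le X_i$, then the
bundles $\min\{S,X_i^\nu\}$ have size at most $s(S)$ and converge to $S$.

\subsubsection*{Modeling Assumptions}
The second condition in~\eqref{eq:alloc} is not imposed in~\cite{EIT24}. It makes
explicit their aim of outsourcing as little as possible, and it prevents the
agents from obtaining an improvement simply by doing less of the work.

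With subjective disutilities, one must also decide how the housekeeper evaluates
chores. Our results do not depend on the choice of $d_{n+1}$: the lower bounds
use coverable instances, and the existence result holds for every $d_{n+1}$.
Taking $d_{n+1}=0$ removes her from both definitions.

The appendix of~\cite{EIT24} suggests another convention, in which her envy
towards agent $j$ is measured by $d_j$, and asserts that EF allocations then
exist for subjective disutilities. That assertion fails in general. Take two
agents with budget $1$ and two chores $c_1,c_2$ of size $3$, where agent $j$
dislikes only $c_j$. The housekeeper keeps at least one unit of each chore, so
each agent $j$ must spend her whole budget on $c_j$, and the agents envy each
other. We therefore prove the envy-freeness guarantee that we need from scratch
(Lemma~\ref{lem:eat}).

\section{A Lower Bound for Divisible Chores}\label{sec:lower}
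We start with the example from the introduction, which has $M=60$.

\begin{example}\label{ex:house}
Let $M\ge12$. Three agents have budgets $M$, $M$ and $1$. The drains have size
$3$ and the garden has size $M$. The densities of these two chores are $(M^2,1)$
for agent~1, $(2,1)$ for agent~2, and $(1,0)$ for agent~3.

In an EF allocation, agent~3 spends no more time on the drains than either of
the others, so some agent $i\in\{1,2\}$ spends at least one unit on them. This
unit fits in the budget of agent~3, and the drains are strictly denser than the
garden for $i$. Thus, agent~3 must spend her whole budget on the drains. It
follows that every agent spends exactly one unit on them, and that agents~1
and~2 split the garden equally. The disutilities are $(M^2+M/2,\ 2+M/2,\ 1)$.
Giving the garden to agent~1 and the drains to agent~2 yields $(M,6,0)$, which
strongly $(M/12)$-dominates this outcome.
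\end{example}

The agent with the small budget forces the densest chore to be shared equally.
Under $\beta$-EF she still keeps the shares within a factor of about $\beta^2$
of each other. To obtain a tight bound, we add a chain of agents along which
these shares would have to grow geometrically if the other chores were assigned
efficiently. A long chain exhausts the factor $\beta^2$ even when the growth per
step is small.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $\alpha,\beta\ge1$ satisfy $1/\alpha+\beta^{-(n+3)/(n-1)}>1$.
There is a coverable instance with $n$ agents, $n-1$ divisible chores and
positive disutilities, in which all agents but one have the same budget and
every $\beta$-\emph{EF} allocation is strongly $\alpha$-dominated.
\end{theorem}

\subsection{The Instance}
Let $L=n-2$. By assumption, we can choose $g>\beta^{(n+3)/(n-1)}$ such that
$\gamma:=g/(g-1)>\alpha$. Set $r=g/\beta$, so that $r>\beta^{4/(L+1)}$, and define
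\[
a_i=\frac{r^{i-1}}{1+\beta+L\beta^2},\qquad w_i=(g-1)a_i
\qquad\text{for } i\in[L+1].
\]
These numbers satisfy
\begin{equation}\label{eq:rec}
a_i+w_i=\gamma w_i=\beta a_{i+1}\qquad\text{for } i\in[L].
\end{equation}
The AM--GM inequality gives $r+\dots+r^L\ge Lr^{(L+1)/2}>L\beta^2$. Also,
$r^L\ge r^{(L+1)/2}>\beta^2$. Hence,
\begin{equation}\label{eq:toomuch}
a_1+\dots+a_{L+1}+\frac{a_{L+1}}{\beta}>1 .
\end{equation}

Let $\varepsilon>0$ be a sufficiently small rational number, and let
$\sigma=\varepsilon^{2L+1}$. Agents $1,\dots,L+1$ are \emph{full-timers} and have
budget $1$. Agent $n$ is the \emph{part-timer} and has budget $\sigma$. There is
a chore $c_0$ of size $\sigma$, with disutility $1$ for every agent. There are
also chores $c_1,\dots,c_L$ of size $1$, with
\[
d_i(c_h)=w_i\,\varepsilon^{2(h-i)},\qquad d_n(c_h)=\varepsilon
\qquad\text{for } i\in[L+1],\ h\in[L].
\]
The total budget exceeds $s(C)$ by $1$, so the instance is coverable.

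Throughout this section, the constants in $O(\cdot)$ and the meaning of
``sufficiently small'' depend only on $n,\alpha,\beta,g$. In particular, they do
not depend on the allocation under consideration.

\subsection{The Structure of Approximately Envy-Free Allocations}
Fix a $\beta$-EF allocation $\mathcal X$, and let $x_{jh}$ be the fraction of
$c_h$ held by agent $j$. Define
\[
u_j=x_{j0},\qquad V_j=\sum_{h=1}^L\varepsilon^{2h}x_{jh}.
\]
For every full-timer $i$ and every agent $j$, we have
\begin{equation}\label{eq:cost}
d_i(X_j)=u_j+w_i\,\varepsilon^{-2i}V_j .
\end{equation}
The budgets give $V_j\le\varepsilon^2$ for all $j$, and
$V_n\le\varepsilon^{2L+3}$. Every agent's bundle fits in the budget of a
full-timer, so $d_i(X_i)\le\beta d_i(X_j)$ whenever $j$ is a full-timer.

\begin{lemma}\label{lem:shares}
We have $u_1\ge a_1-O(\varepsilon)$, and $u_n\ge u_i/\beta-O(\varepsilon)$ for
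every full-timer $i$.
\end{lemma}
\begin{proof}
The share of $c_0$ held by full-timer $i$ fits in the part-timer's budget. Thus,
$u_i\le\beta d_i(X_n)\le\beta(u_n+w_i\varepsilon)$, which is the second claim.
Moreover, $u_n\le d_n(X_n)\le\beta d_n(X_1)\le\beta(u_1+\varepsilon)$. Combining
these bounds,
\[
1=u_1+u_n+\sum_{i=2}^{L+1}u_i\le(1+\beta+L\beta^2)u_1+O(\varepsilon),
\]
which is the first claim. \qed
\end{proof}

\begin{lemma}\label{lem:tail}
For each $i\in[L]$, we have $\sum_{j=i}^{L+1}V_j\ge(1-\varepsilon)\varepsilon^{2i}$.
\end{lemma}
\begin{proof}
All chores are allocated, so $\sum_{j\in[n]}V_j=\sum_{h=1}^L\varepsilon^{2h}$.
Agents $1,\dots,i-1$ together hold at most $i-1$ units of $c_1,\dots,c_L$. As the
weights $\varepsilon^{2h}$ decrease in $h$, these agents contribute at most
$\sum_{h=1}^{i-1}\varepsilon^{2h}$. The part-timer contributes at most
$\varepsilon^{2L+3}\le\varepsilon^{2i+1}$. \qed
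\end{proof}

We say that an index $i\in[L]$ \emph{leaks} if $V_j>\varepsilon^{2i+1}$ for some
full-timer $j>i$. The next lemma shows that a leak is unavoidable, and that it is
very costly for all the full-timers who come after it.

\begin{lemma}\label{lem:leak}
Some index leaks. If $\ell\in[L]$ is the smallest such index, then
\begin{enumerate}[(i)]
\item $u_i\ge a_i-O(\varepsilon)$ for $1\le i\le\ell$;
\item $d_i(X_i)\ge\gamma w_i-O(\varepsilon)$ for $1\le i<\ell$;
\item $d_i(X_i)\ge w_i/(2\beta\varepsilon)$ for $\ell<i\le L+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the moment, let $\ell=L+1$ if no index leaks. We prove (i) and (ii) by
induction on $i$. Lemma~\ref{lem:shares} gives (i) for $i=1$. Suppose that
$i<\ell$ and that (i) holds for $i$. Since $i$ does not leak,
Lemma~\ref{lem:tail} gives $V_i\ge(1-n\varepsilon)\varepsilon^{2i}$.
By~\eqref{eq:cost},
\[
d_i(X_i)\ge a_i+w_i-O(\varepsilon),
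\]
which is (ii) by~\eqref{eq:rec}. We also have $V_{i+1}\le\varepsilon^{2i+1}$, so
\[
\beta a_{i+1}-O(\varepsilon)\le d_i(X_i)\le\beta d_i(X_{i+1})
\le\beta(u_{i+1}+w_i\varepsilon).
\]
This proves (i) for $i+1$.

If no index leaks, then (i) holds for all full-timers, and
Lemma~\ref{lem:shares} gives $u_n\ge a_{L+1}/\beta-O(\varepsilon)$.
By~\eqref{eq:toomuch}, the shares of $c_0$ then add up to more than $1$ for small
$\varepsilon$, a contradiction. Hence $\ell\le L$.

To prove (iii), choose a full-timer $j>\ell$ with $V_j>\varepsilon^{2\ell+1}$.
For every full-timer $i>\ell$,
\[
w_j\varepsilon^{-2j}V_j\le d_j(X_j)\le\beta d_j(X_i)
\le\beta\big(1+w_j\varepsilon^{-2j}V_i\big).
\]
Rearranging and using $2j\ge2\ell+2$, we obtain
\[
V_i\ge\frac{V_j}{\beta}-\frac{\varepsilon^{2j}}{w_j}
\ge\varepsilon^{2\ell+1}\Big(\frac1\beta-\frac{\varepsilon}{w_j}\Big)
\ge\frac{\varepsilon^{2\ell+1}}{2\beta}.
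\]
Now (iii) follows from~\eqref{eq:cost} and $2i\ge2\ell+2$. \qed
\end{proof}

\subsection{The Dominating Allocation}
\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\mathcal X$ and $\ell$ be as above. For $\ell\le i\le L+1$, we measure the
disutility of agent $i$ in units of her disutility for $c_\ell$:
\[
q_i=\frac{d_i(X_i)}{d_i(c_\ell)}
=\varepsilon^{-2\ell}V_i+\varepsilon^{2(i-\ell)}\frac{u_i}{w_i},
\qquad Q=\sum_{i=\ell}^{L+1}q_i,\qquad y_i=\frac{q_i}{Q}.
\]
Lemma~\ref{lem:tail}, Lemma~\ref{lem:leak}(i) and~\eqref{eq:rec} give
\begin{equation}\label{eq:Q}
Q\ge1-\varepsilon+\frac{u_\ell}{w_\ell}
\ge1+\frac{a_\ell}{w_\ell}-O(\varepsilon)=\gamma-O(\varepsilon).
\end{equation}
Moreover, $q_\ell\ge a_\ell/w_\ell-O(\varepsilon)$, while
$Q=O(\varepsilon^{2-2L})$ because $V_i\le\varepsilon^2$. Therefore
$y_\ell\ge\varepsilon^{2L+1}=\sigma$ for small $\varepsilon$.

Define $\mathcal Y$ as follows.
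\begin{itemize}
\item Each agent $i<\ell$ receives all of $c_i$.
\item Agent $\ell$ receives a fraction $y_i$ of $c_i$ for each $i=\ell,\dots,L$.
\item Each agent $i$ with $\ell<i\le L$ receives a fraction $y_i$ of $c_\ell$ and
a fraction $1-y_i$ of $c_i$.
\item Agent $L+1$ receives a fraction $y_{L+1}$ of $c_\ell$ and all of $c_0$.
\item The part-timer receives nothing.
\end{itemize}
Since $\sum_iy_i=1$, every chore is fully assigned, and agents $1,\dots,L$
respect their budgets. So does agent $L+1$, as
$y_{L+1}+\sigma\le y_{L+1}+y_\ell\le1$. Thus, $\mathcal Y$ is an allocation.

We check that $\alpha d_i(Y_i)<d_i(X_i)$ for every agent $i$. For the part-timer,
this holds because $u_n>0$ by Lemma~\ref{lem:shares}. For $i<\ell$, we have
$d_i(Y_i)=w_i$, and the claim follows from Lemma~\ref{lem:leak}(ii) and
$\gamma>\alpha$.

Finally, let $\ell\le i\le L+1$. The share of $c_\ell$ in $Y_i$ has disutility
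$y_id_i(c_\ell)=d_i(X_i)/Q$. The rest of $Y_i$ has disutility at most
$w_\ell\varepsilon^2$ if $i=\ell$, and at most $\max\{w_i,1\}$ if $i>\ell$. By
parts (i) and (iii) of Lemma~\ref{lem:leak}, in both cases $d_i(X_i)>0$ and this
amount is $O(\varepsilon)\cdot d_i(X_i)$. Together with~\eqref{eq:Q}, this gives
\[
d_i(Y_i)\le\Big(\frac1\gamma+O(\varepsilon)\Big)d_i(X_i)<\frac{d_i(X_i)}{\alpha}
\]
for sufficiently small $\varepsilon$. \qed
\end{proof}

If $1/\alpha+1/\beta>1$, then the hypothesis of Theorem~\ref{thm:lower} holds
for all sufficiently large $n$. This proves the ``only if'' direction of
Theorem~\ref{thm:main}. If $\alpha=1$ or $\beta=1$, the hypothesis already holds
for $n=3$.

\begin{corollary}\label{cor:three}
For every $\lambda\ge1$, there is a coverable instance with three agents and two
divisible chores in which no \emph{EF} allocation is $\lambda$-\emph{PO}, and one
in which no \emph{PO} allocation is $\lambda$-\emph{EF}.
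\end{corollary}

\section{Existence of $\beta$-EF and $\alpha$-PO Allocations}\label{sec:upper}
We now show that the lower bound is tight.

\begin{theorem}\label{thm:upper}
If $\alpha,\beta\ge1$ and $1/\alpha+1/\beta\le1$, then every instance with
divisible chores admits an allocation that is $\beta$-\emph{EF} and
$\alpha$-\emph{PO}.
\end{theorem}

The hypothesis implies $\beta>1$. As $\alpha$-PO becomes weaker when $\alpha$
grows, we may assume that $\alpha=\beta/(\beta-1)$. We may also assume that the
instance is coverable. Otherwise, we treat the housekeeper as an ordinary agent
with budget $s(C)-\sum_iB_i$. This changes neither the set of allocations nor the
domination relation, and it only adds envy constraints.

Each agent will receive a \emph{base} bundle and a \emph{top-up}. The bases
divide some bundle $R$ without envy, and the top-ups cover $\mathbf1-R$.

\subsection{Envy-Free Bases}
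In Algorithm~\ref{alg:eat}, agents with larger budgets start earlier, and all
agents finish together.

\begin{algorithm}
\caption{\textsc{StaggeredEating}}\label{alg:eat}
\textbf{Input} a coverable instance and a bundle $R\in[0,1]^C$\;
Give each chore $c$ a supply of $R_c\,s(c)$, and add a dummy chore with density
$0$ and supply $\sum_iB_i-s(R)$\;
Let each agent $i$ rank the chores in non-decreasing order of $\rho_i$, with the
dummy first and other ties broken independently of $R$\;
Let $B=\max_iB_i$. During the time interval $[B-B_i,B]$, agent $i$ consumes, at
unit speed, the first chore in her ranking that has positive remaining supply\;
\Return{the bundles $E_1(R),\dots,E_n(R)$ of non-dummy chores consumed}\;
\end{algorithm}

The total supply is $\sum_iB_i$, so it runs out exactly at time $B$. Hence
$\sum_iE_i(R)=R$ and $s(E_i(R))\le B_i$ for all $i$.

\begin{lemma}\label{lem:eat}
The output of Algorithm~\ref{alg:eat} has the following properties.
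\begin{enumerate}[(i)]
\item If $S\le E_i(R)$ and $s(S)\le B_j$, then $d_i(S)\le d_i(E_j(R))$.
\item If $R\ne0$, then $s(E_i(R))>0$ for all $i\in[n]$.
\item Each $E_i(R)$ is a continuous function of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $f(\tau)$ be the density, according to $i$, of the chore that $i$
consumes at time $\tau$. This function is non-negative and non-decreasing. With
$b=\min\{B_i,B_j\}$, we have $s(S)\le b$, and so $d_i(S)\le\int_{B-b}^Bf$. Both
agents are active during $[B-b,B]$. The chore that $j$ consumes at such a time
$\tau$ is available to $i$, so its density according to $i$ is at least
$f(\tau)$. Thus, the integral is at most $d_i(E_j(R))$.

For (ii), note that no other chore is consumed until the dummy is exhausted. If
$R\ne0$, this happens strictly before time $B$, and every agent is active for a
positive amount of time afterwards.

For (iii), compare the runs on inputs $R$ and $R'$. Let $\mu_c(\tau)$ and
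$\mu'_c(\tau)$ be the remaining supplies, and let
$\Delta(\tau)=\sum_c|\mu_c(\tau)-\mu'_c(\tau)|$, where the sum includes the
dummy. These functions are continuous and piecewise linear. Let $\xi_c$ be the
sign of $\mu_c-\mu'_c$. At all but finitely many times, an agent who consumes $c$
in the first run and $c'$ in the second contributes $\xi_{c'}-\xi_c$ to the
derivative of $\Delta$. If she ranks $c$ before $c'$, then $\mu_c>0=\mu'_c$ and
$\xi_c=1$. If she ranks $c'$ before $c$, then similarly $\xi_{c'}=-1$. Her
contribution is therefore never positive, so $\Delta(\tau)\le\Delta(0)$ for all
$\tau$.

Whenever an agent consumes different chores in the two runs, some chore is
exhausted in one run and is being consumed in the other. For a fixed chore, this
lasts for a total time of at most $\Delta(0)$: when it is first exhausted in one
run, at most $\Delta(0)$ of it remains in the other. Hence, each agent behaves
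identically in both runs except for a total time of at most $(m+1)\Delta(0)$.
This tends to $0$ as $R'\to R$. \qed
\end{proof}

\subsection{Light Top-Ups}
An agent may single out the densest part of her bundle when she compares herself
to an agent with a smaller budget. We must therefore limit the density of a
top-up as well as its total disutility. We do so by constraints that vary
continuously with the base.

\begin{definition}[Light bundle]\label{def:light}
Let $e=d_i(E_i(R))$ and $t=s(E_i(R))$. A bundle $Z$ is \emph{light for $i$ at
$R$} if
\begin{align}
d_i(Z)&\le(\beta-1)e, \label{eq:L1}\\
z_c\,d_i(c)&\le\max\{0,\ \beta e-\rho_i(c)\,t\}\quad\text{for all } c\in C.
\label{eq:L2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:light}
Let $Z$ be light for $i$ at $R$. If $S\le E_i(R)+Z$ and $s(S)\le B_j$, then
$d_i(S)\le\beta\,d_i(E_j(R))$.
\end{lemma}
\begin{proof}
We omit the argument $R$, and use $e$ and $t$ as in Definition~\ref{def:light}.
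If $t\le B_j$, then $d_i(S)\le\beta e\le\beta d_i(E_j)$ by~\eqref{eq:L1} and
Lemma~\ref{lem:eat}(i).

Suppose that $t>B_j$. Write $S=S'+S''$ with $0\le S'\le E_i$ and $0\le S''\le Z$,
and write $d_i(S')=\theta e$ with $\theta\in[0,1]$. Let
$\lambda=s(S'')/(t-s(S'))\in[0,1)$. The bundle $S'+\lambda(E_i-S')$ is contained
in $E_i$ and has size $s(S)$. By Lemma~\ref{lem:eat}(i),
\[
\theta e+\lambda(1-\theta)e\le d_i(E_j).
\]
By~\eqref{eq:L2}, every chore that contributes to $d_i(Z)$ has density at most
$\beta e/t$. Thus $d_i(S'')\le\beta e\,s(S'')/t\le\beta\lambda e$. We also have
$d_i(S'')\le(\beta-1)e$ by~\eqref{eq:L1}. Averaging these two bounds with weights
$1-\theta$ and $\theta$ gives
\[
d_i(S)\le\theta e+(1-\theta)\beta\lambda e+\theta(\beta-1)e
=\beta\big(\theta e+\lambda(1-\theta)e\big)\le\beta d_i(E_j),
\]
as required. \qed
\end{proof}

\subsection{Choosing the Bases}
We want the bases to consist of exactly the work that is left over when the
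agents take on as much light work as possible. To obtain a strict inequality at
the end of the proof, we temporarily allow each agent to exceed her budget by
$\eta>0$. Let $P_\eta(R)$ be the set of lists of bundles $(Z_1,\dots,Z_n)$ such
that $\sum_iZ_i\le\mathbf1$ and, for every $i\in[n]$,
\[
Z_i\text{ is light for $i$ at $R$}\qquad\text{and}\qquad
s(Z_i)\le B_i-s(E_i(R))+\eta .
\]

\begin{lemma}\label{lem:fixed}
For every $\eta>0$, there are a bundle $R^\eta$ and a list
$(Z_1^\eta,\dots,Z_n^\eta)$ that maximizes $\sum_is(Z_i)$ over $P_\eta(R^\eta)$
and satisfies $R^\eta+\sum_iZ_i^\eta=\mathbf1$.
\end{lemma}
\begin{proof}
We can write $P_\eta(R)=\{z\ge0:Gz\le b(R)\}$, where $G$ is a fixed non-negative
matrix and $b(R)\ge0$. By Lemma~\ref{lem:eat}(iii), $b$ is continuous. Hence,
$P_\eta$ has a closed graph and non-empty, compact, convex values, all contained
in $[0,1]^{nm}$.

It is also lower hemicontinuous. Indeed, let $R^\nu\to R$ and $z\in P_\eta(R)$.
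Let $\theta_\nu$ be the minimum of $1$ and the ratios $b_h(R^\nu)/b_h(R)$ over
the rows $h$ with $b_h(R)>0$. All other rows have $(Gz)_h=0$. Thus
$\theta_\nu z\in P_\eta(R^\nu)$, and $\theta_\nu z\to z$.

By Berge's maximum theorem, the correspondence
\[
R\ \mapsto\ \Big\{\mathbf1-\sum_iZ_i\ :\ (Z_1,\dots,Z_n)\text{ maximizes }
\sum_is(Z_i)\text{ over }P_\eta(R)\Big\}
\]
has a closed graph. Its values are non-empty convex subsets of $[0,1]^C$.
Kakutani's theorem gives a fixed point $R^\eta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $\eta$ tend to $0$ along a sequence for which $R^\eta\to R$ and
$Z_i^\eta\to Z_i$ for all $i$. Write $e_i^\eta=d_i(E_i(R^\eta))$ and
$t_i^\eta=s(E_i(R^\eta))$. By Lemma~\ref{lem:eat}(iii), these converge to
$e_i=d_i(E_i(R))$ and $t_i=s(E_i(R))$.

Set $X_i=E_i(R)+Z_i$. Taking limits, we see that $\sum_iX_i=\mathbf1$, that
$s(X_i)\le B_i$, and that $Z_i$ is light for $i$ at $R$. Hence $\mathcal X$ is an
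allocation, and it is $\beta$-EF by Lemma~\ref{lem:light}. Moreover,
$d_i(X_i)\le\beta e_i$ by~\eqref{eq:L1}.

Suppose for a contradiction that an allocation $\mathcal Y$ $\alpha$-dominates
$\mathcal X$. Since $\beta/\alpha=\beta-1$, we have
\begin{equation}\label{eq:cheap}
d_i(Y_i)\le(\beta-1)e_i\qquad\text{for all } i\in[n].
\end{equation}
Some agent has $d_i(X_i)>0$, and hence $e_i>0$. Thus $R\ne0$, and
Lemma~\ref{lem:eat}(ii) gives $t_i>0$ for all $i$.

Take $\eta$ in the sequence small enough that $t_i^\eta>\eta$ for all $i$. Obtain
$Z'_i$ from $Y_i$ by deleting a part of size $\min\{s(Y_i),\,t_i^\eta-\eta\}$,
starting with the chores that are densest for $i$. Then
\begin{equation}\label{eq:trim}
s(Z'_i)=\max\{0,\ s(Y_i)-t_i^\eta+\eta\}\le B_i-t_i^\eta+\eta .
\end{equation}

We claim that $Z'_i$ is light for $i$ at $R^\eta$ once $\eta$ is small enough.
This is clear if $d_i(Z'_i)=0$. Otherwise, $e_i>0$ by~\eqref{eq:cheap}, and the
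deleted part has size exactly $t_i^\eta-\eta$. As it is the densest part of a
bundle of size at most $B_i$,
\[
d_i(Z'_i)\le\Big(1-\frac{t_i^\eta-\eta}{B_i}\Big)(\beta-1)e_i .
\]
The right-hand side converges to a number strictly smaller than $(\beta-1)e_i$,
so it is at most $(\beta-1)e_i^\eta$ for small $\eta$. This
proves~\eqref{eq:L1}. Next, consider a chore $c$ with $z'_{ic}>0$. Everything
that was deleted has density at least $\rho_i(c)$, so
\[
z'_{ic}\,d_i(c)+\rho_i(c)(t_i^\eta-\eta)\le d_i(Y_i)\le(\beta-1)e_i .
\]
For small $\eta$, we have $(\beta-1)e_i+\rho_i(c)\eta\le\beta e_i^\eta$. Hence
$z'_{ic}\,d_i(c)\le\beta e_i^\eta-\rho_i(c)t_i^\eta$, which proves~\eqref{eq:L2}
and the claim.

Since $\sum_iZ'_i\le\sum_iY_i=\mathbf1$, we conclude that
$(Z'_1,\dots,Z'_n)\in P_\eta(R^\eta)$ for small $\eta$. However,
\eqref{eq:trim} gives
\[
\sum_is(Z'_i)\ge s(C)-s(R^\eta)+n\eta=\sum_is(Z_i^\eta)+n\eta,
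\]
which contradicts the maximality in Lemma~\ref{lem:fixed}. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Existence of EF and PO Allocations in Special Cases}\label{sec:special}
The instances in Corollary~\ref{cor:three} have three agents and two distinct
budgets. We show that neither number can be reduced. Both arguments adapt known
ones.

\subsection{Two Agents}
With two agents, an envy cycle can be resolved without discarding anything, so
we can argue along the lines of Varian~\cite{Varian74}.

\begin{proposition}
Every coverable instance with two agents and divisible chores admits an
\emph{EF} and \emph{PO} allocation.
\end{proposition}
\begin{proof}
Assume that $B_1\le B_2$. For an allocation $\mathcal X$ and a bundle $S\le X_2$
of size $\min\{B_1,s(X_2)\}$, the pair $(S,\,X_2-S+X_1)$ is again an allocation.
If agent~1 is envious, then $d_1(X_1)>d_1(X_2)$, and every such swap strictly
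benefits her. If agent~2 is envious, then we can enlarge the bundle that
witnesses her envy to obtain a swap that strictly benefits her. Hence, at most
one agent is envious in a PO allocation, and an agent whose disutility is as low
as possible is not envious.

The attainable pairs of disutilities form a convex polygon, whose Pareto frontier
is compact and connected. The set of PO allocations is the preimage of this
frontier under a continuous map with compact domain and convex fibers, so it is
connected too. For $i=1,2$, consider the PO allocations in which agent $i$ is not
envious. These two sets are closed and non-empty, and together they contain all
PO allocations. Therefore, they intersect. \qed
\end{proof}

\subsection{Identical Budgets}
This case is essentially that of Hylland and Zeckhauser~\cite{HZ79}. We derive it
from the following result \cite[Theorem~5.5]{BCS26}. For divisible goods with
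additive values and budgets, some feasible, possibly partial, allocation is
Pareto optimal among all such allocations, and is such that no agent prefers to
her own bundle a part of another bundle that fits in her budget.

\begin{proposition}
Every coverable instance with identical budgets and divisible chores admits an
\emph{EF} and \emph{PO} allocation.
\end{proposition}
\begin{proof}
Let $B$ be the common budget. If necessary, add a dummy chore of disutility $0$
to make the total size $nB$. Let $K$ exceed all densities, and view the chores as
goods with values $v_i(c)=Ks(c)-d_i(c)>0$. Take the allocation $\mathcal X$ given
by the result above. By Pareto optimality, it assigns all the goods, so every
bundle has size $B$ and $v_i(X_j)=KB-d_i(X_j)$. Hence $d_i(X_i)\le d_i(X_j)$ for
all $i,j$. An allocation of the chores that dominates $\mathcal X$ could be
padded with the dummy to give a Pareto improvement for the goods. \qed
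\end{proof}

\section{A Lower Bound for Indivisible Chores}\label{sec:indivisible}
We now turn to indivisible chores. A \emph{complete allocation} is a partition
$(A_1,\dots,A_n)$ of $C$ with $s(A_i)\le B_i$ for all $i$. Extending the
definition of EF$k$ in~\cite{EIT24}, we call it \emph{$\beta$-EF$k$} if, for all
$i,j\in[n]$ and all $S\subseteq A_i$ with $s(S)\le B_j$, some $S'\subseteq S$
with $|S'|\le k$ satisfies $d_i(S\setminus S')\le\beta d_i(A_j)$. In contrast to
the setting without budgets~\cite{Mahara25}, no fixed $k$ reconciles fairness
with efficiency.

\begin{theorem}\label{thm:indivisible}
Let $n,\alpha,\beta$ be as in Theorem~\ref{thm:lower}, and let $k$ be a positive
integer. There is an instance with $n$ agents and $n-1$ types of indivisible
chores in which a complete \emph{EF} allocation exists, but every complete
$\beta$-\emph{EF}$k$ allocation is strongly $\alpha$-dominated by a complete
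allocation.
\end{theorem}
\begin{proof}
Let $I$ be the instance of Section~\ref{sec:lower}, and obtain $I_T$ by cutting
each chore into $T$ identical indivisible pieces. We regard complete allocations
of $I_T$ as allocations of $I$. The sizes and budgets in $I$ are rational, so
Algorithm~\ref{alg:eat} with $R=\mathbf1$ returns an EF allocation with rational
entries. We only consider values of $T$ that are multiples of their common
denominator. For these, $I_T$ has a complete EF allocation.

Suppose that each such $I_T$ has a complete $\beta$-EF$k$ allocation
$\mathcal A^T$ that is not strongly $\alpha$-dominated by a complete allocation
of $I_T$. Along a subsequence, $\mathcal A^T$ converges to an allocation
$\mathcal X$ of $I$. Let $S\le X_i$ with $s(S)\le B_j$, and obtain $S^T$ by
rounding the entries of $\min\{S,A_i^T\}$ down to multiples of $1/T$. Then
$S^T\to S$ and
\[
d_i(S^T)\le\beta d_i(A_j^T)+\frac kT\max_{c}d_i(c),
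\]
where the maximum is over the chores of $I$. Thus, $\mathcal X$ is $\beta$-EF. By
Theorem~\ref{thm:lower}, some allocation $\mathcal Y$ strongly $\alpha$-dominates
it.

The total budget in $I$ is strictly larger than the total size, so some agent has
spare budget under $\mathcal Y$. Round the bundles of all other agents down to
multiples of $1/T$, and give the rest to this agent. The resulting partitions
converge to $\mathcal Y$. For large $T$ in the subsequence, they respect the
budgets and strongly $\alpha$-dominate $\mathcal A^T$, a contradiction. \qed
\end{proof}

\section{Conclusion}
We studied divisible chores with objective sizes and subjective additive
disutilities, where only work beyond the total budget is outsourced. In this
setting, $\beta$-EF and $\alpha$-PO can be guaranteed together, for all numbers
of agents, exactly when $1/\alpha+1/\beta\le1$. This separates chores from goods,
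for which no approximation is needed, and a single agent with a small budget
suffices for the separation.

Several questions remain. We do not know whether the allocation in
Theorem~\ref{thm:upper} can be found in polynomial time. For a fixed number
$n\ge3$ of agents, there is a gap between the exponent $(n+3)/(n-1)$ in
Theorem~\ref{thm:lower} and the exponent $1$ in Theorem~\ref{thm:upper}. Finally,
Example~\ref{ex:house} shows that the efficiency loss of exact envy-freeness can
grow linearly with the ratio of the largest budget to the smallest. It would be
interesting to know whether the loss is bounded by a function of this ratio
alone.

\end{document}
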